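# Weakest constraint qualifications and sharp subproblem tolerances for augmented Lagrangian methods with abstract set constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazzio, Sánchez and Schuverdt proved that the feasible limit points of a safeguarded augmented Lagrangian method with a closed convex abstract set are KKT points under PAKKT regularity. We replace this hypothesis by a strictly weaker one, valid for every closed abstract set. It is also necessary when the safeguarded multipliers and the penalty increases may be chosen freely. The weakest constraint qualification depends on the subproblem tolerance, because the projected gradient test evaluates gradients and normal vectors at two different points. For constraints with Lipschitz gradients and a prox-regular abstract set, we determine how fast the gap between these points must decrease with the penalty parameter $\rho$ in order to do as well as a zero gap. The rate is $O(\rho^{-1})$ in general, $O(\rho^{-3/4})$ for semialgebraic constraints, and $o(\rho^{-\max\{2/3,\,1-1/(4\theta)\}})$ under a Łojasiewicz inequality with exponent $\theta\in[1/2,1)$. In this setting the error bound condition yields KKT points when the gap is $o(\rho^{-2/3})$. All these exponents are sharp.

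## 1. Introduction

We study the problem

$$
\text{Minimize } f(x)\quad\text{s. t.}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $X\subset\mathbb R^n$ is nonempty and closed. Its feasible set is denoted by $\Omega$. The safeguarded augmented Lagrangian method (ALM) of [1, 8] penalizes $h$ and $g$ and keeps $X$ in the subproblems.

Fazzio, Sánchez and Schuverdt [12] extended to (1.1) the positive approximate KKT (PAKKT) condition of [3] and its companion constraint qualification, PAKKT regularity. They consider a convex set $X$ and stop each subproblem when the projected gradient is small. Their Theorem 5.3 states that the feasible limit points which are PAKKT regular are KKT points.

More is known when $X=\mathbb R^n$. Andreani, Haeser, Mito, Ramos and Secchin [5] found the weakest constraint qualification for the ALM. Andreani, Haeser, Prado and Secchin [6] showed that, for constraints with Lipschitz gradients, the error bound condition is equivalent to a Polyak–Łojasiewicz inequality and is the weakest condition that keeps the multipliers bounded. Kanzow and Krüger [14] extended the boundedness result to objectives with a locally Lipschitz nonsmooth term. When $X\neq\mathbb R^n$, convergence is known under AM-regularity [13] and under conditions of constant rank or quasinormality type adapted to the lower-level set [2, 4].

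The results for $X=\mathbb R^n$ do not carry over to the method of [12]. The projected gradient test compares the gradient at the iterate $x^k$ with a normal vector to $X$ at another point $\tilde x^k$, and the gap $\|x^k-\tilde x^k\|$ matters when the multipliers are large. For example, the method can converge to the origin on the problem

$$
\text{Minimize } x_1\quad\text{s. t.}\quad x_2=x_1^2,\quad x\in\mathbb R\times\mathbb R_+ ,
$$

although the error bound condition holds and the origin is not stationary.

In this paper we determine the effect of the gap. To each bound $\|x^k-\tilde x^k\|\le\Delta(\rho_k)$, where $\rho_k$ is the penalty parameter, we associate a constraint qualification called $\Delta$-regularity. Theorem 5.1 shows, for every closed $X$, that it is sufficient for convergence to KKT points. It is also necessary if the usual freedom in the multiplier and penalty updates is allowed. The method of [12] corresponds to $\Delta\equiv\infty$, and $\infty$-regularity is strictly weaker than PAKKT regularity. This part adapts the idea of [5], and for $X=\mathbb R^n$ it is a reformulation of their result.

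The weakest of these conditions is $0$-regularity. Our main results, Theorems 5.2 and 5.3, determine the gaps for which it suffices. Suppose that $\nabla h$ and $\nabla g$ are Lipschitz near the feasible limit point and that $X$ is prox-regular there. With $q(\theta)=\max\{2/3,\,1-1/(4\theta)\}$, the results are as follows.

| Hypothesis at the limit point | KKT is guaranteed if | KKT can fail if |
|---|---|---|
| $0$-regularity | $\Delta=O(\rho^{-1})$ | $\rho\Delta(\rho)\to\infty$ |
| $0$-regularity, semialgebraic $h,g,X$ | $\Delta=O(\rho^{-3/4})$ | $\Delta=\rho^{-q}$, any $q<3/4$ |
| $0$-regularity, Łojasiewicz exponent $\theta\in[1/2,1)$ | $\Delta=o(\rho^{-q(\theta)})$ | $\Delta=M\rho^{-q(\theta)}$, any $M>0$ |
| error bound | $\Delta=o(\rho^{-2/3})$ | $\Delta=M\rho^{-2/3}$, any $M>0$ |

The counterexamples use the algorithm of [12] without modification. The positive results do not require bounded multipliers. To our knowledge, these thresholds are new even when $X$ is a box.

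Section 2 collects definitions. Section 3 introduces the sequential conditions and proves the basic estimate. Section 4 compares $\Delta$-regularity with other constraint qualifications. Section 5 contains the convergence theorems and the counterexamples, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $y_+$ for the componentwise positive part, and $P_X$ for the projection onto a closed convex set $X$. We put $c=(h,g)$, and $\nabla c(x)$ is the matrix whose columns are the gradients $\nabla c_i(x)$. Finally,

$$
r(x)=(h(x),g(x)_+),\qquad \Phi(x)=\tfrac12\|r(x)\|^2,\qquad\text{so that}\quad\nabla\Phi(x)=\nabla c(x)r(x).
$$

## 2. Preliminaries and definitions

Let $N_X(x)$ be the limiting normal cone. We use two standard facts [16, Chapter 6]. The mapping $N_X$ is outer semicontinuous on $X$, and $-\nabla\psi(x)\in N_X(x)$ whenever $x$ is a local minimizer on $X$ of a continuously differentiable function $\psi$.

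For $x^*\in\Omega$ define

$$
W(x^*)=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+:\ \mu_j=0\text{ if }g_j(x^*)<0\},\qquad
K(x^*)=\nabla c(x^*)W(x^*)+N_X(x^*).
$$

We call $x^*$ a *KKT point* if $-\nabla f(x^*)\in K(x^*)$. For regular $X$ this is the notion used in [12]; in general it is M-stationarity. Note that $r(x)\in W(x^*)$ for all $x$ near $x^*$.

**Definition 2.1** (see [12]). For $x,\tilde x\in X$ and $\alpha,\beta>0$, let $K^+(x,\tilde x,\alpha,\beta)$ be the set of vectors $\nabla c(x)w+\omega$ such that $w\in W(x^*)$, $\omega\in N_X(\tilde x)$, and

$$
w_ic_i(x)\ge\alpha\quad\text{whenever}\quad|w_i|>\beta\|(1,w)\|_\infty .
$$

The point $x^*\in\Omega$ is *PAKKT regular* if the outer limit of these sets, as $x,\tilde x\to x^*$ and $\alpha,\beta\downarrow0$, is contained in $K(x^*)$.

**Definition 2.2** (see [15]). The set $X$ is *prox-regular* at $x^*$ if there are $\eta\ge0$ and a neighborhood $U$ of $x^*$ such that

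$$
\langle\omega,z-y\rangle\le\tfrac\eta2\|\omega\|\,\|z-y\|^2\qquad\text{for all } y,z\in X\cap U,\ \omega\in N_X(y). \tag{2.1}
$$

Closed convex sets, such as boxes and the positive semidefinite cone, have this property. So do closed embedded $C^2$ submanifolds, such as the Stiefel manifold.

**Definition 2.3.** The *error bound condition* holds at $x^*\in\Omega$ if, for some $\kappa>0$,

$$
\operatorname{dist}(x,\Omega)\le\kappa\|r(x)\|\qquad\text{for all }x\in X\text{ near }x^*. \tag{2.2}
$$

The *Łojasiewicz inequality with exponent* $\theta\in[1/2,1)$ holds at $x^*$ if, for some $\kappa>0$,

$$
\|r(x)\|^{2\theta}\le\kappa\operatorname{dist}\big(0,\nabla\Phi(x)+N_X(x)\big)\qquad\text{for all }x\in X\text{ near }x^*. \tag{2.3}
$$

If (2.3) holds for one exponent, it holds for all larger ones. By [9, Theorem 3.1], a subanalytic function that has a closed domain and is continuous on it satisfies the Łojasiewicz subgradient inequality, with some exponent less than $1$, around each critical point. Applied to the sum of $\Phi$ and the indicator function of $X$, this gives (2.3) at every $x^*\in\Omega$ when $h$, $g$ and $X$ are semialgebraic.

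The following hypothesis is used only where it is mentioned.

**Assumption A.** The matrix $\nabla c$ is Lipschitz near $x^*$, and $X$ is prox-regular at $x^*$.

Under Assumption A we fix a closed ball $U$ centered at $x^*$ and a constant $\ell$ such that, on $U$, inequality (2.1) holds, $\|r\|\le1$, $\|\nabla c\|\le\ell$, and $\nabla c$ is $\ell$-Lipschitz.

## 3. Sequential optimality conditions with a prescribed gap

A *gap bound* is any function $\Delta:(0,\infty)\to[0,\infty]$. The constant gap bounds $0$ and $\infty$ are allowed.

**Definition 3.1.** For $x^*\in\Omega$, let $\mathcal A_\Delta(x^*)$ be the set of limits of sequences

$$
a^k=\rho_k\nabla\Phi(x^k)+\omega^k,\qquad \omega^k\in N_X(\tilde x^k), \tag{3.1}
$$

where $\rho_k\to\infty$, the points $x^k,\tilde x^k\in X$ converge to $x^*$, and $\|x^k-\tilde x^k\|\le\Delta(\rho_k)$. We say that $x^*$ is a *$\Delta$-AKKT point* if

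$$
-\nabla f(x^*)\in\nabla c(x^*)W(x^*)+\mathcal A_\Delta(x^*),
$$

and that $x^*$ is *$\Delta$-regular* if $\mathcal A_\Delta(x^*)\subset K(x^*)$.

Clearly,

$$
N_X(x^*)\subset\mathcal A_0(x^*)\subset\mathcal A_\Delta(x^*)\subset\mathcal A_\infty(x^*), \tag{3.2}
$$

where the first inclusion is obtained with $x^k=\tilde x^k=x^*$. Thus $\infty$-regularity implies $\Delta$-regularity, which implies $0$-regularity.

**Theorem 3.2.** *Every local minimizer of (1.1) is a $\Delta$-AKKT point, and every $\Delta$-regular $\Delta$-AKKT point is a KKT point. In particular, $\Delta$-regularity is a constraint qualification.*

*Proof.* Let $x^*$ be a local minimizer. As in [12, Theorem 3.3], let $x^k$ minimize $f+k\Phi+\frac12\|\cdot-x^*\|^2$ on the intersection of $X$ with a small closed ball centered at $x^*$. The classical exterior penalty argument gives $x^k\to x^*$. For large $k$,

$$
-\nabla f(x^k)-(x^k-x^*)\in k\nabla\Phi(x^k)+N_X(x^k),
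$$

so $-\nabla f(x^*)\in\mathcal A_0(x^*)$. The second assertion follows from $W(x^*)+W(x^*)=W(x^*)$. $\square$

The next lemma replaces the pair $(x^k,\tilde x^k)$ by a single point. Finding a nearby, nearly stationary point by minimizing a perturbed function is an idea of Ekeland [11]; see [10] for its use with stopping tests. A plain Lipschitz estimate of $\rho_k\nabla\Phi$ would give an error of order $\rho_k\|x^k-\tilde x^k\|$. We obtain a smaller error because the negative curvature of $\rho_k\Phi$ is controlled by the size of the multipliers, which is much less than $\rho_k$.

**Lemma 3.3.** *Let Assumption A hold. Let $\{a^k\}$ be a bounded sequence of the form (3.1), with $\rho_k\to\infty$ and $x^k,\tilde x^k\to x^*$ in $X$. Put*

$$
\delta_k=\|x^k-\tilde x^k\|,\qquad E_k=\delta_k\sqrt{\rho_k\big(1+\rho_k\|r(x^k)\|\big)},
$$

*and suppose that $\rho_k\delta_k^2\to0$. Then there are $C>0$ and points $z^k\in X$ converging to $x^*$ such that, for large $k$,*

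$$
\|r(z^k)-r(x^k)\|\le C\delta_k,\qquad
\operatorname{dist}\big(a^k,\rho_k\nabla\Phi(z^k)+N_X(z^k)\big)\le CE_k. \tag{3.3}
$$

*In particular, if $E_k\to0$ and $a^k\to a$, then $a\in\mathcal A_0(x^*)$.*

*Proof.* Take $k$ so large that $x^k,\tilde x^k\in U$, and omit the index. Put $w=\rho r(x)$ and $\Lambda=1+\|w\|$. Note that $\|w\|\le\rho$.

Both $\pi(t)=t$ and $\pi(t)=t_+$ satisfy

$$
\tfrac12(\pi(t)-\pi(s))^2\le\tfrac12\pi(t)^2-\tfrac12\pi(s)^2-\pi(s)(t-s)\le\tfrac12(t-s)^2
$$

for all real $s,t$. Summing over the constraints gives, for every $y$,

$$
\tfrac\rho2\|r(y)-r(x)\|^2\le\rho\Phi(y)-\rho\Phi(x)-\langle w,c(y)-c(x)\rangle\le\tfrac\rho2\|c(y)-c(x)\|^2 .
$$

Let $z\in X\cap U$ and $d=\|z-\tilde x\|$. The left inequality with $y=z$ and the right one with $y=\tilde x$ yield

$$
\rho\Phi(z)-\rho\Phi(\tilde x)\ge\tfrac\rho2\|r(z)-r(x)\|^2+\langle w,c(z)-c(\tilde x)\rangle-\tfrac12\ell^2\rho\delta^2. \tag{3.4}
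$$

Since $\nabla c$ is Lipschitz,

$$
\|c(z)-c(\tilde x)-\nabla c(x)^T(z-\tilde x)\|\le\ell(\delta+d/2)d\le\ell(\delta^2/2+d^2).
$$

Moreover, $\nabla c(x)w=a-\omega$, and hence $\|\omega\|\le\|a\|+\ell\|w\|$. Using (2.1) at $\tilde x$, we obtain

$$
\langle w,c(z)-c(\tilde x)\rangle\ge\langle a,z-\tilde x\rangle-\tfrac\eta2(\|a\|+\ell\|w\|)d^2-\ell\|w\|(\delta^2/2+d^2). \tag{3.5}
$$

Let $\psi=\rho\Phi-\langle a,\cdot\rangle$. By (3.4), (3.5), the boundedness of $\{a^k\}$ and $\|w\|\le\rho$, there is $C_1>0$, independent of $k$ and $z$, such that

$$
\psi(z)-\psi(\tilde x)\ge\tfrac\rho2\|r(z)-r(x)\|^2-C_1(\rho\delta^2+\Lambda d^2). \tag{3.6}
$$

Now let $z$ minimize $\psi+2C_1\Lambda\|\cdot-\tilde x\|^2$ on the compact set $X\cap U$. Then $\psi(z)-\psi(\tilde x)\le-2C_1\Lambda d^2$, and (3.6) gives

$$
\tfrac\rho2\|r(z)-r(x)\|^2+C_1\Lambda d^2\le C_1\rho\delta^2 .
$$

This proves the first estimate in (3.3). It also shows that $d\le\delta\sqrt{\rho/\Lambda}\le\delta\sqrt\rho\to0$. Hence $z^k\to x^*$, and $z^k$ is interior to $U$ for large $k$. The optimality condition at $z$ is then

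$$
a-4C_1\Lambda(z-\tilde x)\in\rho\nabla\Phi(z)+N_X(z).
$$

Since $\Lambda d\le\delta\sqrt{\rho\Lambda}=E$, the second estimate follows. $\square$

Recall that $q(\theta)=\max\{2/3,\,1-1/(4\theta)\}$. Thus $q(\theta)=2/3$ for $\theta\le3/4$, and $q(\theta)$ increases to $3/4$ as $\theta\uparrow1$.

**Theorem 3.4.** *Let Assumption A hold at $x^*\in\Omega$. Then $\mathcal A_\Delta(x^*)=\mathcal A_0(x^*)$ in each of the following cases:*

(a) *$\Delta(\rho)=O(\rho^{-1})$ as $\rho\to\infty$;*

(b) *the Łojasiewicz inequality holds at $x^*$ with exponent $\theta$, and $\Delta(\rho)=o(\rho^{-q(\theta)})$.*

*In case (b), every convergent sequence as in Definition 3.1 also satisfies $\rho_k\|r(x^k)\|^2\to0$.*

*Proof.* Let $a^k\to a$ be as in Definition 3.1. In both cases $\rho_k\delta_k^2\to0$, so Lemma 3.3 applies. It suffices to show that

$$
E_k^2=\rho_k\delta_k^2+\rho_k^2\delta_k^2\|r(x^k)\|\to0 .
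$$

In case (a) this holds because $\rho_k\delta_k$ is bounded and $r(x^k)\to0$.

In case (b), apply (2.3) at $z^k$. By (3.3),

$$
\|r(z^k)\|^{2\theta}\le\frac{\kappa}{\rho_k}\big(\|a^k\|+CE_k\big).
$$

Since $1/(2\theta)\le1$, the first estimate in (3.3) gives a constant $C_2$ such that

$$
\|r(x^k)\|\le C\delta_k+C_2\,\rho_k^{-1/(2\theta)}(1+E_k). \tag{3.7}
$$

Therefore

$$
E_k^2\le\rho_k\delta_k^2+C\rho_k^2\delta_k^3+C_2\,\rho_k^{2-1/(2\theta)}\delta_k^2\,(1+E_k).
$$

The first two terms tend to zero because $\delta_k=o(\rho_k^{-2/3})$. The coefficient of $1+E_k$ tends to zero because $\delta_k=o(\rho_k^{-1+1/(4\theta)})$. Thus $E_k^2\le o(1)(1+E_k)$, which forces $E_k\to0$.

Finally, (3.7) now gives $\rho_k\|r(x^k)\|^2=O(\rho_k\delta_k^2+\rho_k^{1-1/\theta})\to0$. $\square$

## 4. Relation between $\Delta$-regularity and other constraint qualifications

**Theorem 4.1.** *Every PAKKT regular point is $\infty$-regular.*

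*Proof.* Let $a^k\to a$ be as in (3.1) and put $w^k=\rho_kr(x^k)$. For large $k$ we have $w^k\in W(x^*)$, and $w_i^kc_i(x^k)>0$ whenever $w_i^k\ne0$. Let $\alpha_k$ be the least of $1/k$ and these positive products. Then $a^k\in K^+(x^k,\tilde x^k,\alpha_k,1/k)$, so $a\in K(x^*)$. $\square$

The converse fails, even for a half-plane.

**Example 4.2.** Let $X=\mathbb R_+\times\mathbb R$, $h(x)=(x_2,\,x_1x_2)$ and $x^*=0$. Then $K(0)=\mathbb R_-\times\mathbb R$ and

$$
\nabla\Phi(x)=\big(x_1x_2^2,\ (1+x_1^2)x_2\big).
$$

All normal vectors to $X$ belong to $\mathbb R_-\times\{0\}$. If a sequence (3.1) converges, then $\rho_kx_2^k$ is bounded. Hence $\rho_kx_1^k(x_2^k)^2\to0$, and the limit belongs to $K(0)$. So the origin is $\infty$-regular.

On the other hand, for $0<t<1$ take $x=\tilde x=(t,t)$, $w=(-1,1/t)$, $\omega=0$ and $\alpha=\beta=t$. Only $w_2$ is subject to the sign condition in Definition 2.1, and $w_2h_2(x)=t$. Thus $\nabla c(x)w=(1,0)\in K^+(x,x,t,t)$. Since $(1,0)\notin K(0)$, the origin is not PAKKT regular.

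AM-regularity [13] requires $K(x^*)$ to contain all limits of vectors $\nabla c(x)w+\omega$ with $w\in W(x^*)$, $\omega\in N_X(x)$ and $x\to x^*$. It therefore implies $0$-regularity, and Example 4.2 shows that the converse is false.

The following result is known for $X=\mathbb R^n$ [6]. We include the proof for prox-regular sets.

**Theorem 4.3.** *Under Assumption A, the error bound condition at $x^*$ implies the Łojasiewicz inequality with exponent $1/2$, and the latter implies $0$-regularity.*

*Proof.* Let $x\in X\setminus\Omega$ be near $x^*$, and put $r=r(x)$. Let $\bar x$ be a nearest point of $\Omega$ to $x$, so that $\bar x\in U$ and $d=\|x-\bar x\|\le\kappa\|r\|$. Since $\langle r,c(x)\rangle=\|r\|^2$ and $\langle r,c(\bar x)\rangle\le0$,

$$
\langle\nabla\Phi(x),x-\bar x\rangle\ge\|r\|^2-\tfrac\ell2\|r\|d^2 .
$$

Let $\xi=\nabla\Phi(x)+\omega$ with $\omega\in N_X(x)$. Then $\|\omega\|\le\|\xi\|+\ell\|r\|$, and (2.1) gives

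$$
\|\xi\|\big(d+\tfrac\eta2d^2\big)\ge\|r\|^2-\tfrac\ell2(1+\eta)\|r\|d^2 .
$$

For $x$ close enough to $x^*$ we have $\eta d\le2$ and $\ell(1+\eta)\kappa^2\|r\|\le1$. It follows that $\|r\|\le4\kappa\|\xi\|$, which is (2.3) with $\theta=1/2$.

Now assume (2.3) with $\theta=1/2$, and let $a^k\to a$ be as in (3.1) with $\tilde x^k=x^k$. Then $\rho_k\|r(x^k)\|\le\kappa\|a^k\|$. Along a subsequence, $\rho_kr(x^k)\to w\in W(x^*)$ and $\omega^k\to\omega\in N_X(x^*)$. Hence $a\in K(x^*)$. $\square$

In summary, with Assumption A in force for the last arrow,

$$
\text{PAKKT regular}\ \Longrightarrow\ \infty\text{-regular}\ \Longrightarrow\ 0\text{-regular}\ \Longleftarrow\ \text{error bound}.
$$

Examples 4.2, 5.4 and 5.5, respectively, show that none of the three arrows can be reversed.

## 5. The augmented Lagrangian method and its subproblem tolerance

We use the augmented Lagrangian

$$
L(x,\bar\lambda,\bar\mu,\rho)=f(x)+\frac\rho2\Big(\big\|h(x)+\bar\lambda/\rho\big\|^2+\big\|(g(x)+\bar\mu/\rho)_+\big\|^2\Big),
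$$

which differs from the one in [12] by a term independent of $x$. We write $L_k=L(\cdot,\bar\lambda^k,\bar\mu^k,\rho_k)$.

**Algorithm 1.** Choose $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, a compact set $B\subset\mathbb R^m\times\mathbb R^p_+$, a pair $(\bar\lambda^1,\bar\mu^1)\in B$, and nonnegative tolerances $\varepsilon_k\to0$. Set $k=1$.

**Step 1.** Find $x^k,\tilde x^k\in X$ such that

$$
\operatorname{dist}\big(-\nabla L_k(x^k),N_X(\tilde x^k)\big)\le\varepsilon_k,\qquad\|x^k-\tilde x^k\|\le\varepsilon_k. \tag{5.1}
$$

**Step 2.** Compute

$$
\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+,
$$

$$
V_k=\max\big\{\|h(x^k)\|_\infty,\ \|\max\{g(x^k),-\bar\mu^k/\rho_k\}\|_\infty\big\},
$$

and choose $(\bar\lambda^{k+1},\bar\mu^{k+1})\in B$.

**Step 3.** If $k=1$ or $V_k\le\tau V_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$. Increase $k$ by one and return to Step 1.

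A *run* is an infinite sequence generated by Algorithm 1. It *obeys* $\Delta$ if $\|x^k-\tilde x^k\|\le\Delta(\rho_k)$ for all large $k$. Every run obeys $\Delta\equiv\infty$. In every run, either $\rho_k\to\infty$, or $\{\rho_k\}$ is bounded and $V_k\to0$.

Suppose that $X$ is convex, and take $\tilde x^k=P_X(x^k-\nabla L_k(x^k))$. Then $x^k-\tilde x^k-\nabla L_k(x^k)\in N_X(\tilde x^k)$, so (5.1) follows from the projected gradient test

$$
\|P_X(x^k-\nabla L_k(x^k))-x^k\|\le\varepsilon_k. \tag{5.2}
$$

The gap is then the left side of (5.2), and a positive gap bound is enforced simply by using the tolerance $\min\{\varepsilon_k,\Delta(\rho_k)\}$.

We call a run *standard* if it uses (5.2) with this $\tilde x^k$, obtains $(\bar\lambda^{k+1},\bar\mu^{k+1})$ by projecting $(\lambda^{k+1},\mu^{k+1})$ onto a box $B$, and takes equalities in Step 3. Apart from the norm in (5.2) and the first penalty update, which play no role below, this is the algorithm of [12].

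**Theorem 5.1.** *Let $X$ be closed, $x^*\in\Omega$, and let $\Delta$ be a gap bound.*

(a) *If $x^*$ is a limit point of a run that obeys $\Delta$, then $x^*$ is a $\Delta$-AKKT point. It is a KKT point if it is $\Delta$-regular.*

(b) *If $x^*$ is not $\Delta$-regular, there are a linear objective $f$, for which $x^*$ is not a KKT point, and a run that obeys $\Delta$ and converges to $x^*$.*

*Proof.* (a) Restrict $k$ to a subsequence along which $x^k\to x^*$. Then also $\tilde x^k\to x^*$.

Suppose that $g_j(x^*)<0$. We have $\bar\mu_j^k/\rho_k\to0$: this is clear if $\rho_k\to\infty$, and otherwise it follows from $V_k\to0$. Thus $\mu_j^{k+1}=0$ for large $k$.

Define $v^k=(\lambda^{k+1},\mu^{k+1})-\rho_kr(x^k)$. Its first $m$ components form $\bar\lambda^k$, and

$$
0\le(\bar\mu_j^k+\rho_kg_j(x^k))_+-\rho_kg_j(x^k)_+\le\bar\mu_j^k .
$$

Hence $\{v^k\}$ is bounded and lies in $W(x^*)$ for large $k$. We may assume that $v^k\to v\in W(x^*)$. Since

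$$
\nabla L_k(x^k)=\nabla f(x^k)+\nabla c(x^k)v^k+\rho_k\nabla\Phi(x^k),
$$

the test (5.1) provides $\omega^k\in N_X(\tilde x^k)$ such that

$$
\rho_k\nabla\Phi(x^k)+\omega^k\to a:=-\nabla f(x^*)-\nabla c(x^*)v. \tag{5.3}
$$

If $\rho_k\to\infty$, then $a\in\mathcal A_\Delta(x^*)$ by definition. If $\{\rho_k\}$ is bounded, then $\rho_k\nabla\Phi(x^k)\to0$, so $a\in N_X(x^*)\subset\mathcal A_\Delta(x^*)$. Thus $x^*$ is a $\Delta$-AKKT point, and Theorem 3.2 gives the second assertion.

(b) Take $a\in\mathcal A_\Delta(x^*)\setminus K(x^*)$ and corresponding sequences (3.1). Passing to a subsequence, we may assume that $\rho_{k+1}\ge\gamma\rho_k$. Let $f(x)=-\langle a,x\rangle$ and $(\bar\lambda^k,\bar\mu^k)=0$. Then

$$
-\nabla L_k(x^k)=\omega^k+a-a^k,
$$

so (5.1) holds with $\varepsilon_k=\max\{\|a-a^k\|,\|x^k-\tilde x^k\|\}\to0$. These sequences form the required run, and $-\nabla f(x^*)=a\notin K(x^*)$. $\square$

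By Theorem 4.1 and Example 4.2, part (a) with $\Delta\equiv\infty$ strictly improves [12, Theorem 5.3], for the same algorithm and the same tolerances.

Part (b) uses the freedom in Steps 2 and 3, and we do not claim it for standard runs. It does not depend on the form of the test when $X$ is convex and $\Delta\equiv\infty$. Indeed, since $P_X$ is nonexpansive, (5.1) implies (5.2) with $3\varepsilon_k$ in place of $\varepsilon_k$.

By part (b), $0$-regularity is necessary for Algorithm 1 whatever the gap bound. The next theorem says when it is sufficient.

**Theorem 5.2.** *Let $x^*\in\Omega$ be a limit point of a run that obeys $\Delta$, and let Assumption A hold at $x^*$. Then $x^*$ is a KKT point in each of the following cases:*

(a) *$x^*$ is $0$-regular and $\Delta(\rho)=O(\rho^{-1})$;*

(b) *$x^*$ is $0$-regular, the Łojasiewicz inequality holds at $x^*$ with exponent $\theta$, and $\Delta(\rho)=o(\rho^{-q(\theta)})$;*

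(c) *$x^*$ is $0$-regular, $h$, $g$ and $X$ are semialgebraic, and $\Delta(\rho)=O(\rho^{-3/4})$;*

(d) *the error bound condition holds at $x^*$ and $\Delta(\rho)=o(\rho^{-2/3})$;*

(e) *$x^*$ is $0$-regular and $\rho_k\|x^k-\tilde x^k\|^2\big(1+\|(\lambda^{k+1},\mu^{k+1})\|\big)\to0$.*

*Proof.* In cases (a) and (b), Theorem 3.4 shows that $x^*$ is $\Delta$-regular, and Theorem 5.1 applies. Case (c) reduces to (b), since (2.3) holds for some $\theta<1$ and $q(\theta)<3/4$. Case (d) reduces to (b) by Theorem 4.3.

In case (e), consider (5.3). If $\{\rho_k\}$ is bounded, then $a\in N_X(x^*)$. Otherwise, the boundedness of $\{v^k\}$ and the hypothesis give $E_k\to0$, so $a\in\mathcal A_0(x^*)$ by Lemma 3.3. In both situations $a\in K(x^*)$, and hence $-\nabla f(x^*)\in K(x^*)$. $\square$

The quantity in (e) is available during the subproblem solve, and it requires no knowledge of $\theta$.

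The extension to (1.1) of the complementary AKKT condition of [7] was left open in [12]. Our estimates give its complementarity relations without any constraint qualification. Suppose that Assumption A and (2.3) hold at the feasible limit point $x^*$, and that the run obeys some $\Delta=o(\rho^{-q(\theta)})$. Along the subsequence in (5.3) we have $\rho_k\|r(x^k)\|^2\to0$, by Theorem 3.4 if $\rho_k\to\infty$ and trivially otherwise. Since $\{v^k\}$ is bounded and eventually lies in $W(x^*)$,

$$
\lambda_i^{k+1}h_i(x^k)\to0\quad\text{and}\quad\mu_j^{k+1}g_j(x^k)\to0\qquad\text{for all }i,j.
$$

We now show that the rates in Theorem 5.2 (a)–(d) are sharp.

**Theorem 5.3.** *In each of the cases below there is a problem (1.1) with linear objective and a polyhedral cone $X$ with the following properties. The origin is feasible and $0$-regular, satisfies Assumption A, and is not a KKT point. Nevertheless, some standard run obeys $\Delta$ and converges to the origin.*

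(a) *$\Delta$ is any gap bound with $\rho\Delta(\rho)\to\infty$.*

(b) *$\Delta(\rho)=M\rho^{-q(\theta)}$, with arbitrary $M>0$ and $\theta\in[1/2,1)$. Here the problem satisfies the Łojasiewicz inequality with exponent $\theta$.*

(c) *$\Delta(\rho)=\rho^{-q}$, with arbitrary $q<3/4$. Here the problem is semialgebraic.*

(d) *$\Delta(\rho)=M\rho^{-2/3}$, with arbitrary $M>0$. Here the problem has one quadratic constraint and satisfies the error bound condition.*

The proof consists of two examples. The first proves (d) and, by Theorem 4.3, also (b) for $\theta\le3/4$.

**Example 5.4.** Let $X=\mathbb R\times\mathbb R_+$, $h(x)=x_2-x_1^2$ and $f(x)=\nu x_1$, where $\nu>0$ satisfies $2\nu^{2/3}\le M$. Since $(x_1,x_1^2)\in\Omega$, the error bound condition holds with $\kappa=1$. The origin is not a KKT point, because $K(0)=\{0\}\times\mathbb R$.

Fix any box $B$ and any $\tau,\gamma$. Choose $\rho_1\ge4$ so large that $|\bar\lambda|\le\nu^{2/3}\rho_1^{1/3}/4$ on $B$. At iteration $k$ take

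$$
t_k=(\nu/\rho_k)^{1/3},\qquad x^k=\big(t_k,\ \tfrac32t_k^2-\bar\lambda^k/\rho_k\big).
$$

Then $\frac54t_k^2\le x_2^k\le\frac74t_k^2$ and $\lambda^{k+1}=\rho_kt_k^2/2$. Hence

$$
\nabla L_k(x^k)=(\nu-2t_k\lambda^{k+1},\ \lambda^{k+1})=(0,\ \rho_kt_k^2/2).
$$

Since $\rho_k\ge4$, we have $P_X(x^k-\nabla L_k(x^k))=(t_k,0)$. The gap is therefore $x_2^k\le2t_k^2\le M\rho_k^{-2/3}$.

Finally, $V_k\ge t_k^2/4$, so $\{\rho_k\}$ cannot be bounded. Thus the gaps tend to zero and $x^k\to0$.

The same constraints show that Theorem 5.2 (d) cannot be proved by bounding the multipliers. Take $f=0$, $\rho_1$ large and $x^k=(0,\rho_k^{-3/4})$. This is a standard run with gap $\rho_k^{-3/4}$, and $\lambda^{k+1}=\bar\lambda^k+\rho_k^{1/4}\to\infty$.

**Example 5.5.** Write $x=(u,y,s,t)$ and let $X=\mathbb R_+^2\times\mathbb R^2$. Define

$$
F(u,b)=\frac{2ub^3}{u^2+b^2},\qquad G(u,b)=\frac{b^2(b^2-u^2)}{u^2+b^2},\qquad F(0,0)=G(0,0)=0,
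$$

so that $F^2+G^2=b^4$. Let $\varphi(s)=0$ for $s\le0$. For $s>0$ we use one of the two choices

$$
\text{(I)}\quad\varphi(s)=s^N\ \ (N\ge1),\qquad\qquad
\text{(II)}\quad\varphi(s)=\int_0^s\sigma^2\sin^2(\pi/\sigma)\,d\sigma .
$$

In both cases $\varphi>0$ and $\varphi'\ge0$ on $(0,\infty)$. The constraints are

$$
h_1=y+F(u,\varphi(s)),\qquad h_2=G(u,\varphi(s)),\qquad g=s-t^2 .
$$

*Smoothness.* The functions $F$ and $G$ are homogeneous of degree two and smooth away from the origin. Hence their second derivatives are bounded and their gradients are Lipschitz. They vanish on $b=0$ together with their gradients, so $\nabla F$ and $\nabla G$ are $O(|b|)$.

Since $\varphi'$ and $\varphi\varphi''$ are bounded on $(0,1]$, the compositions with $\varphi$ have bounded second derivatives for $0<s\le1$. They tend to zero together with their gradients as $s\downarrow0$, uniformly in $u$, and they vanish for $s\le0$. So $h$ is continuously differentiable and Assumption A holds at the origin. We have

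$$
K(0)=\mathbb R_-\times\mathbb R\times\mathbb R_+\times\{0\}.
$$

*The origin is $0$-regular.* The identity $F^2+G^2=b^4$ gives

$$
2\Phi=y^2+2yF+\varphi^4+(s-t^2)_+^2,
$$

$$
\nabla\Phi=\big(yF_u,\ \ y+F,\ \ yF_b\varphi'+2\varphi^3\varphi'+(s-t^2)_+,\ \ -2t(s-t^2)_+\big),
$$

where the terms containing $\varphi'$ are zero for $s\le0$. On $X$ we have $F\ge0$ and

$$
F_b=\frac{2ub^2(3u^2+b^2)}{(u^2+b^2)^2}\ge0 .
$$

Let $x\in X$ and $\xi=\nabla\Phi(x)+\omega$ with $\omega\in N_X(x)$. Then $\omega\in\mathbb R_-^2\times\{0\}^2$, and $\omega_2=0$ if $y>0$. Considering the cases $y>0$ and $y=0$ separately, we find

$$
y\le\|\xi\|,\qquad yF\le\|\xi\|^2,\qquad 2\varphi^3\varphi'+(s-t^2)_+\le\xi_3 . \tag{5.4}
$$

Consequently,

$$
\xi_1\le|F_u|\,\|\xi\|,\qquad\xi_3\ge0,\qquad|\xi_4|\le2|t|\,\|\xi\|.
$$

These three inequalities are preserved when $\xi$ is multiplied by $\rho>0$, and $F_u\to0$ and $t\to0$ as $x\to0$. Therefore $\mathcal A_0(0)\subset K(0)$.

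The error bound condition fails: for $s>0$, the point $(0,0,s,\sqrt s)$ is at distance $s$ from $\Omega=\{u\ge0,\ y=0,\ s\le0\}$, while $\|r\|=\varphi(s)^2=o(s)$ there.

*The Łojasiewicz exponent in case (I).* Here $2\varphi^3\varphi'=2Ns_+^{4N-1}$, and (5.4) gives

$$
\|r(x)\|^2\le4\|\xi\|^2+\|\xi\|^{4N/(4N-1)} .
$$

Thus (2.3) holds with $\theta=1-1/(4N)$. Every $\theta\in[3/4,1)$ arises in this way, and

$$
q(\theta)=\frac{3N-1}{4N-1}.
$$

*The runs.* Take $B=[-1,0]^2\times[0,1]$, zero initial multipliers and $\rho_1\ge1$. For $\nu>0$ and a function $s(\rho)>0$ specified below, take

$$
x^k=(0,y_k,s_k,\sqrt{s_k}),\qquad s_k=s(\rho_k),\qquad y_k=\frac{\nu}{2\rho_k\varphi(s_k)} .
$$

Then $h(x^k)=(y_k,\varphi(s_k)^2)$ is positive and $g(x^k)=0$. So the projected multipliers remain zero and $L_k=f+\rho_k\Phi$. At $u=0$ we have $F=F_b=0$ and $F_u=2b$, whence

$$
\rho_k\nabla\Phi(x^k)=\big(\nu,\ \rho_ky_k,\ 2\rho_k\varphi(s_k)^3\varphi'(s_k),\ 0\big).
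$$

In case (I), choose $f=-\nu u-s$ and $s(\rho)=(2N\rho)^{-1/(4N-1)}$. Then the third component above equals $1$, and

$$
y_k=\tfrac\nu2(2N)^{N/(4N-1)}\rho_k^{-q(\theta)} .
$$

This is at most $M\rho_k^{-q(\theta)}$ if $\nu$ is small.

In case (II), suppose that $\rho\Delta(\rho)\to\infty$. Replacing $\Delta$ by $\min\{\Delta,\rho^{-1/2}\}$, we may also assume that $\Delta(\rho)\to0$. Choose $\nu=1$, $f=-u$ and $s(\rho)=1/j(\rho)$, where $j(\rho)$ is the largest positive integer $j\le\rho$ such that

$$
2\rho\Delta(\rho)\varphi(1/j)\ge1 .
$$

This integer exists for all $\rho\ge\rho_1$ if $\rho_1$ is large, and $j(\rho)\to\infty$. Then $\varphi'(s_k)=0$ and $y_k\le\Delta(\rho_k)$.

In both cases $\nabla L_k(x^k)=(0,\rho_ky_k,0,0)$. Hence

$$
P_X(x^k-\nabla L_k(x^k))=(0,0,s_k,\sqrt{s_k}),
$$

and the gap equals $y_k$. If $\{\rho_k\}$ were bounded, it would be eventually constant, and $V_k$ would be eventually a positive constant. This is impossible. So $\rho_k\to\infty$, $y_k\to0$ and $x^k\to0$. The first component of $-\nabla f(0)$ is positive, so the origin is not a KKT point.

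Case (II) proves Theorem 5.3 (a), and case (I) proves (b) for $\theta\ge3/4$. When $N$ is an integer, case (I) is semialgebraic. Since $(3N-1)/(4N-1)\to3/4$, this proves (c) and completes the proof of Theorem 5.3. $\square$

## 6. Conclusions

For an arbitrary closed abstract set, $\Delta$-regularity is the weakest constraint qualification under which all runs of Algorithm 1 with gap bound $\Delta$ have only KKT points as feasible limit points. For the unrestricted projected gradient test it is strictly weaker than PAKKT regularity.

For constraints with Lipschitz gradients and prox-regular sets, a sufficiently small gap is as good as a zero gap, and we have found the sharp exponents. In particular, the tolerance $\min\{\varepsilon_k,\rho_k^{-3/4}\}$ in the projected gradient test suffices both under the error bound condition and at $0$-regular points of semialgebraic problems.

Two questions remain. The semialgebraic examples that show the sharpness of the exponent $3/4$ are not twice differentiable, and we do not know whether a smaller exponent suffices for polynomial constraints. We also do not know whether Theorem 5.1 (b) holds for standard runs.
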